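# Meta-Learning of Linear Representations from One Sample per Task, without Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that linear regression tasks in $\mathbb R^d$ share an $r$-dimensional representation. Tripuraneni, Jin and Jordan showed that $n_1$ source samples and $n_2$ target samples then give excess risk $\tilde O(dr^2/n_1+r/n_2)$ on a new task. Their theorem allows a single sample per source task, but it needs Gaussian covariates. Later extensions to other covariates need two or more samples per task, and with only one the representation can indeed be unidentifiable. We show that transfer does not require identification. The same bound holds for a class of unknown sub-Gaussian designs that includes those with independent coordinates and those satisfying a Poincaré inequality. Its square root holds for *every* isotropic sub-Gaussian design, so $\tilde O(dr^2)$ source samples and $\tilde O(r)$ target samples always suffice. A lower bound shows that the square root cannot be removed from the source term. These estimators take exponential time. For independent coordinates we reach the same sample sizes in polynomial time.

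## 1 Introduction

Meta-learning is often applied to data from a very large number of sources, each of which contributes little. A source may supply one example, or the record of which source supplied which example may be lost. We ask whether such data still help with a new task when the learner neither controls nor knows the covariate distribution.

We work in the model of Tripuraneni, Jin and Jordan (2021), abbreviated TJJ below. The source data are
$$y_i=x_i^\top\beta_i+\xi_i,\qquad \beta_i=B\alpha_{t(i)},\qquad i=1,\dots,n_1.\tag{1}$$
Here $B\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns, and $t(i)$ is the task of sample $i$. The learner then receives $n_2$ samples from a target task with parameter $\beta_\star=B\alpha_\star$.

TJJ estimate $B$ by the top eigenvectors of $\sum_i y_i^2x_ix_i^\top$ and regress the target on these features. For $x_i\sim N(0,I)$ they prove excess risk $\tilde O(dr^2/n_1+r/n_2)$, compared with $d/n_2$ for regression without transfer.

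Their method depends on the Gaussian assumption. Let $x_i$ be uniform on $\{\pm1\}^d$, and let $\beta_i=\pm e_j$ with independent random signs. Then $y_i$ is independent of $x_i$, so no amount of source data reveals $j$. Yet the source data are useful. They narrow the target down to $2d$ possibilities, and $O(\log d)$ target samples can choose among these. Our main result says that this is what happens in general.

**Theorem 1 (Informal).** *Suppose the $n_1$ source samples come from diverse, normalized tasks, with any number of samples per task and without task labels. Suppose the covariates follow an unknown isotropic sub-Gaussian law. Then there are estimators with the following excess prediction error, with high probability.*

*(a) If the design is regular in the sense of Definition 1, then*
$$\mathbb E_x\langle x,\hat\beta-\beta_\star\rangle^2\le\tilde O\Big(\frac{dr^2}{n_1}+\frac r{n_2}\Big).$$
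*This covers designs that have independent coordinates in some basis, satisfy a Poincaré inequality, or are log-concave.*

*(b) With no further condition on the design,*
$$\mathbb E_x\langle x,\hat\beta-\beta_\star\rangle^2\le\tilde O\bigg(\sqrt{\frac{dr^2}{n_1}+\frac r{n_2}}\bigg).$$

The formal statement is Theorem 8 in Appendix A. Part (a) contains the rate of TJJ as the case where the fourth cumulants vanish. Part (b) shows that their sample sizes, $n_1\gg dr^2$ and $n_2\gg r$, suffice for all sub-Gaussian designs. Our contributions are as follows.

- We construct a confidence set for the second-moment matrix of the tasks without knowing the design (Section 3.1).
- We prove that the targets compatible with this set have small metric entropy, even when the set has constant diameter (Section 3.2). This is the main technical step.
- We transfer through a finite list of candidates, and give a polynomial-time alternative for independent coordinates (Section 4).
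- We show that methods which commit to a subspace can fail completely, and that the rate in (a) is false for general sub-Gaussian designs (Section 5).

### 1.1 Related Work

Improvements on TJJ have relied on several samples from the same task. Du et al. (2021) assume of order $d$ samples per task. Duchi et al. (2022) and Niu et al. (2024) handle sub-Gaussian designs by multiplying two independent samples, or averages of samples, from one task. Cai, Chakraborty and Kpotufe (2026) obtain the sharp dependence on task conditioning with at least of order $d$ samples per task. When tasks are labelled and have many samples, these works give better rates than ours.

With one sample per task, the lower bound of Niu et al. shows that the Gaussian subspace rate of TJJ is optimal up to logarithms. What remains to be improved there is the assumption on the design. Duchi et al. show that subspace recovery from one sample per task is impossible if the noise may depend on the covariates. We know of no earlier transfer guarantee in this regime for general sub-Gaussian designs.

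Squaring the responses in (1) gives rank-one measurements of a matrix, as in phase retrieval. That literature excludes ambiguous instances in one of three ways:

- a small-ball condition (Eldar and Mendelson, 2014);
- independent entries with fourth moment above one (Chen, Chi and Goldsmith, 2015);
- flat signals (Krahmer and Liu, 2018).

The ambiguity of coordinate vectors under $\pm1$ measurements is well known there. We allow ambiguous instances and bound how many there are.

We borrow three ideas. The first is van Handel's (2025) strengthening of Talagrand's comparison theorem, which couples any sub-Gaussian vector to a Gaussian one. The second is to approximate the noise semigroup by a polynomial of degree $O(\log d)$ and apply Bernstein's inequality. This comes from Pisier's bound on the $K$-convexity constant (see Pisier, 1989). Pisier (2016) also combined Talagrand's theorem with Mehler's kernel to study sub-Gaussian systems. The third is to choose weights by a feasibility program on the covariates, as in Javanmard and Montanari (2014).

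## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb B$ for the Euclidean unit ball. A set is *$\delta$-separated* if its pairwise distances exceed $\delta$. The largest size of a $\delta$-separated subset of $A$ is $\operatorname{Pack}(A,\delta)$. The notation $\tilde O$ hides logarithmic factors. The constants $c,C$, and those implicit in $\lesssim$, depend only on the parameter $K$ below.

**Assumption 1 (Design and noise).** The source covariates are i.i.d., with $\mathbb Exx^\top=I$ and $\mathbb Ee^{v^\top x}\le e^{K^2\|v\|^2/2}$ for all $v$. The noise variables are i.i.d. and independent of the covariates, with $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all $s$. The target sample is independent of the source sample and satisfies the same conditions, possibly with different laws.

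The excess prediction error is therefore $\|\hat\beta-\beta_\star\|^2$. We treat the task parameters as fixed and set
$$\Gamma=\frac1{n_1}\sum_{i=1}^{n_1}\beta_i\beta_i^\top .$$

**Assumption 2 (Diversity).** All $\beta_i$ and $\beta_\star$ lie in $\mathbb B$. The matrix $\Gamma$ has rank $r$, its nonzero eigenvalues are at least $\nu>0$, and its range contains $\beta_\star$.

Theorem 1 refers, as the informal theorem of TJJ does, to the well-conditioned case $\nu\asymp1/r$. Part (b) needs only the following consequence of Assumption 2, which makes no reference to rank.

**Assumption 3 (Coverage).** All $\beta_i$ and $\beta_\star$ lie in $\mathbb B$, and $\nu\beta_\star\beta_\star^\top\preceq\Gamma$, where $0<\nu\le1$.

For a symmetric 4-tensor $\kappa$, let $\kappa(D)_{ij}=\sum_{k,l}\kappa_{ijkl}D_{kl}$. The fourth cumulant of the design is
$$\kappa_{ijkl}=\mathbb E x_ix_jx_kx_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk},$$
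where the subscripts denote coordinates. For symmetric $D$ it satisfies
$$\mathbb E[(x^\top Dx)(xx^\top-I)]=2D+\kappa(D).\tag{2}$$

**Definition 1.** Let $M\ge1$. A symmetric 4-tensor is *$M$-regular* if its flattenings into $d^2\times d^2$ and $d\times d^3$ matrices both have spectral norm at most $M$. A design is $M$-regular if its fourth cumulant is.

**Proposition 1.** *Under Assumption 1, a design with independent coordinates in some orthonormal basis is $C$-regular. A design with $\operatorname{Var}f(x)\le C_P\mathbb E\|\nabla f(x)\|^2$ for all smooth $f$ is $6C_P$-regular.*

Isotropic log-concave laws have $C_P\lesssim\log(2d)$ (Klartag, 2023). Regularity does not make the map (2) invertible. For the uniform law on $\{\pm1\}^d$, that map sends every diagonal matrix to zero.

The learner knows $K$ and $\nu$, and for part (a) also $r$ and $M$. We fix a failure probability $\gamma\in(0,1/2)$ and put
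$$L=\log(2dn_1n_2/\gamma),\qquad\tau=C_0L,\qquad\varepsilon=C_1L^3\sqrt{d/n_1},$$
where first $C_0$ and then $C_1$ are chosen large enough in terms of $K$.

## 3 Meta-Train: Learning a List of Candidates

Since $\Gamma$ may be unidentifiable, we estimate a linear image $\Psi(\Gamma)$ and list the targets compatible with it. The map $\Psi$ is taken from one of two families.

- The family $\mathcal F_{\rm reg}$ consists of the maps $D\mapsto2D+\kappa(D)$, where $\kappa$ is $M$-regular.
- The family $\mathcal F_{\rm sg}$ consists of the maps $D\mapsto\mathbb E[(\tilde x^\top D\tilde x)(gg^\top-I)]$, where $(\tilde x,g)$ is any pair of random vectors with
$$\mathbb E\tilde x\tilde x^\top=I,\qquad g\sim N(0,I),\qquad\mathbb E[g\mid\tilde x]=\lambda\tilde x.\tag{3}$$

Here $\lambda=1/(c_0K)\le1$, and $c_0$ is the constant in van Handel's theorem (Fact 1 in Appendix G). By that theorem, every design satisfying Assumption 1 occurs as $\tilde x$ in such a pair.

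For a set $\mathcal C$ of positive semidefinite matrices, define
$$\mathcal R(\mathcal C)=\{\Gamma'a:\Gamma'\in\mathcal C,\ \operatorname{rank}\Gamma'\le r,\ a\in\mathbb B\},\qquad\mathcal E(\mathcal C)=\{v:vv^\top\preceq\Gamma'\text{ for some }\Gamma'\in\mathcal C\}.$$

### 3.1 A Confidence Set from Balancing Weights

Fix a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^d$.

**Algorithm 1 (Learning a list).** *Input:* the source data, a family $\mathcal F\in\{\mathcal F_{\rm reg},\mathcal F_{\rm sg}\}$, and a radius $\delta$.

1. Sort the samples lexicographically by covariate, breaking ties uniformly at random. Using only the sorted covariates, choose $\Psi\in\mathcal F$ and weights $w_i(a)\in[-\tau,\tau]$ such that, for all $a\in\mathcal N$ and all unit vectors $b$,
$$\Big|\frac1{n_1}\sum_iw_i(a)\Big|\le\varepsilon,\qquad\Big|\frac1{n_1}\sum_iw_i(a)(b^\top x_i)^2-a^\top\Psi(bb^\top)a\Big|\le\varepsilon.\tag{4}$$
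2. Let $\mathcal C$ be the set of $\Gamma'\succeq0$ with $\operatorname{tr}\Gamma'\le1$ and
$$\Big|a^\top\Psi(\Gamma')a-\frac1{n_1}\sum_iw_i(a)y_i^2\Big|\le4\varepsilon\quad\text{for all }a\in\mathcal N.$$
3. Let $\mathcal A=\mathbb B\cap\nu^{-1}\mathcal R(\mathcal C)$ if $\mathcal F=\mathcal F_{\rm reg}$, and $\mathcal A=\mathbb B\cap\nu^{-1/2}\mathcal E(\mathcal C)$ if $\mathcal F=\mathcal F_{\rm sg}$. Return a maximal $\delta$-separated subset $T$ of $\mathcal A$.

If (4) is infeasible or $\mathcal A$ is empty, return $T=\{0\}$. All choices are made by fixed measurable rules.

Call a set of positive semidefinite matrices of trace at most one *$(\Psi,\eta)$-ambiguous* if any two members satisfy $\|\Psi(\Gamma'-\Gamma'')\|\le\eta$.

**Theorem 2.** *Suppose Assumption 1 holds, all $\beta_i$ lie in $\mathbb B$, and $\varepsilon\le1$. Run Algorithm 1 with $\mathcal F_{\rm sg}$, or with $\mathcal F_{\rm reg}$ if the source design is $M$-regular. With probability at least $1-\gamma/2$, the system (4) is feasible, $\Gamma\in\mathcal C$, and $\mathcal C$ is $(\Psi,16\varepsilon)$-ambiguous.*

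- The chosen $\Psi$ need not come from the true design. Any member of the family that can be balanced on the sample is enough.
- Sorting prevents the weights from depending on which task produced which covariate. Given the sorted covariates, the assignment of tasks to them is a uniform random permutation.

### 3.2 The Size of the List

**Theorem 3.** *Let $\Psi\in\mathcal F_{\rm reg}$ and $0<\eta\le1$, and let $\mathcal C$ be $(\Psi,\eta)$-ambiguous. Then*
$$\log\operatorname{Pack}(\mathcal R(\mathcal C),4\eta)\lesssim M^2r\log(2d)\log(3/\eta).$$

**Theorem 4.** *Let $\Psi\in\mathcal F_{\rm sg}$, and let $\mathcal C$ be $(\Psi,\eta)$-ambiguous. For every $\delta>C\sqrt\eta$,*
$$\log\operatorname{Pack}(\mathcal E(\mathcal C),\delta)\lesssim\frac{\log^4(2d)}{\delta^2}.$$

- Without the constraint on $\Psi$, both sets would be the whole unit ball, whose entropy is of order $d$.
- For the uniform law on $\{\pm1\}^d$, the nonnegative diagonal matrices of trace one are ambiguous with $\eta=0$. In that case $\mathcal E(\mathcal C)$ is the $\ell_1$ ball, whose entropy is of order $\log(d)/\delta^2$ for $d^{-1/4}\le\delta\le1$. Theorem 4 says that no sub-Gaussian design is worse by more than logarithmic factors.

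We outline the proof of Theorem 4. Take a finite set of candidates with Gaussian width $\omega$. Let $v(G)$ be the candidate best correlated with a Gaussian vector $G$, and let $\Gamma(G)\succeq v(G)v(G)^\top$ be its matrix in $\mathcal C$. Now give $G$ correlation $\rho$ with the vector $g$ in (3), and consider
$$h(\rho)=\mathbb E[\tilde x^\top\Gamma(G)\tilde x]-(\mathbb E\langle\tilde x,v(G)\rangle)^2\ge0.$$
Ambiguity makes the coefficient of $\rho^2$ in the first term small. The second term contributes $-\lambda^2\omega^2\rho^2$. But $h(0)\le1$, and $h$ is close to a polynomial of degree $O(\log d)$ with values of size $O(\omega^2+1)$. If $\omega$ were large, such a function would become negative near zero. So $\omega$ is small, and Sudakov's inequality bounds the entropy.

## 4 Meta-Test: Transferring the List to a New Task

**Algorithm 2 (Selecting from a list).** Given $T$ and the target sample, return a minimizer $\hat\beta$ of $\sum_{i=1}^{n_2}(y_i-x_i^\top\beta)^2$ over $\beta\in T$.

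The following oracle inequality is standard.

**Theorem 5.** *Suppose Assumption 1 holds and $\beta_\star\in\mathbb B$. Let $T\subset\mathbb B$ be a fixed finite set that has a point within distance $\delta$ of $\beta_\star$. With probability at least $1-\gamma/2$,*
$$\|\hat\beta-\beta_\star\|^2\lesssim\delta^2+\frac{\log|T|+L}{n_2}.$$

Algorithm 1 is an exhaustive search over exponentially many constraints, whereas the estimator of TJJ is efficient. There is some reason to doubt that an efficient version exists in general. Take a design that is close to $\pm1$ along a hidden direction $b$ and Gaussian on $b^\perp$, with tasks $\pm b$. The source stage must then nearly locate $b$ from $\tilde O(d)$ essentially unlabelled points. For the $\pm1$ model, low-degree methods need about $d^2$ points to detect such a direction (Mao and Wein, 2021). This is only evidence, and we prove no hardness result.

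When the coordinates are independent in the standard basis, the ambiguity lies on the diagonal and a convex program suffices. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of the source matrix $\sum_iy_i^2x_ix_i^\top$. Given a bound $F\ge\|\Gamma\|_F$, put
$$\mathcal P=\frac{CF}{\nu}\operatorname{conv}\{\pm u_k,\pm e_k:1\le k\le d\}.$$

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and the source design has independent coordinates. Let $\hat\beta$ be the Euclidean projection onto $\mathcal P$ of the target average $n_2^{-1}\sum_iy_ix_i$. With probability at least $1-\gamma$,*
$$\|\hat\beta-\beta_\star\|^2\lesssim\frac{L^6d}{\nu^2n_1}+\frac{LF}{\nu\sqrt{n_2}}.$$

For well-conditioned tasks we may take $F/\nu\asymp\sqrt r$. This polynomial-time estimator then has risk $\tilde O(dr^2/n_1+\sqrt{r/n_2})$.

## 5 Lower Bounds for Transfer

We now show that both departures from TJJ are needed: the list in place of a subspace, and the square root in the source term.

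**Theorem 7.** *There is a universal $c>0$ with the following property. Suppose each source task has one sample, the noise is $N(0,1)$, $\nu=1/(2r)$, $r\le n_2\le cd$, and $n_1\ge d$.*

*(i) Let the design be uniform on $\{\pm1\}^d$. For every subspace $\hat V$ of dimension at most $k$ computed from the source data, some instance satisfying Assumption 2 has*
$$\mathbb E\operatorname{dist}^2(\beta_\star,\hat V)\ge1-k/d.$$

*(ii) There is a design with $K=\sqrt2$ such that, for every estimator, some instance satisfying Assumption 2 has*
$$\|\hat\beta-\beta_\star\|^2\ge c\min\{1,\sqrt{dr^2/n_1}\}$$
*with probability at least $1/2$.*

*(iii) For the Gaussian design and every estimator, some instance satisfying Assumption 3 has $\|\hat\beta-\beta_\star\|^2\ge c\sqrt{r/n_2}$ with probability at least $1/2$.*

- By (i), learning features and then regressing on them has constant risk even with $d/2$ features and unlimited source data. For the same design, Theorem 1(a) gives the full Gaussian rate.
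- By (ii), Theorem 1(b) is optimal up to logarithms under Assumption 2 whenever $dr^2\le n_1\le drn_2$.
- By (ii) and (iii), under Assumption 3 with fixed $K\ge\sqrt2$, the minimax rate throughout the stated range is $\min\{1,\sqrt{dr^2/n_1+r/n_2}\}$, up to logarithms.

The design in (ii) is an equal mixture of two Gaussians on complementary subspaces. Tilting the representation from one subspace toward the other changes the law of the source data only to second order.

## 6 Conclusions

Transfer from one sample per task is possible for every isotropic sub-Gaussian design, at the sample sizes known for Gaussian designs. For regular designs the Gaussian rate itself is attained. Neither statement requires the representation to be identifiable.

Three questions remain open. We do not know whether the target term needs the square root under Assumption 2. We do not know whether the faster rate holds for all designs with $K=1$ exactly, which is the normalization used by TJJ. Finally, we do not know which designs allow the faster rate in polynomial time.

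## References

- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- T. Cai, A. Chakraborty and S. Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- Y. Chen, Y. Chi and A. Goldsmith (2015). Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory* 61.
- S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- J. Duchi, V. Feldman, L. Hu and K. Talwar (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
- Y. Eldar and S. Mendelson (2014). Phase retrieval: stability and recovery guarantees. *Appl. Comput. Harmon. Anal.* 36.
- A. Javanmard and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
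- B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- F. Krahmer and Y.-K. Liu (2018). Phase retrieval without small-ball probability assumptions. *IEEE Trans. Inf. Theory* 64.
- C. Mao and A. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- B. Maurey (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288.
- X. Niu, L. Su, J. Xu and P. Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- G. Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- G. Pisier (2016). On uniformly bounded orthonormal Sidon systems. arXiv preprint.
- N. Tripuraneni, C. Jin and M. I. Jordan (2021). Provable meta-learning of linear representations. *ICML*. arXiv:2002.11684.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
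- R. van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendices

Throughout, $G$ is a standard Gaussian vector. Facts 1–7 are stated in Appendix G. We also use standard net bounds, Bernstein's inequality for sub-exponential variables, and Gaussian concentration (see Vershynin, 2018), as well as the Gaussian Poincaré inequality.

## A Proofs for Section 1

**Theorem 8 (Formal statement of Theorem 1).** *Suppose Assumption 1 holds, and let $\hat\beta$ be the output of Algorithms 1 and 2. Each bound below holds with probability at least $1-\gamma$.*

*(a) Suppose Assumption 2 holds and the source design is $M$-regular. Take $\mathcal F=\mathcal F_{\rm reg}$ and $\delta=64\varepsilon/\nu$. Then*
$$\|\hat\beta-\beta_\star\|^2\lesssim\frac{L^6d}{\nu^2n_1}+\frac{M^2L^2r}{n_2}.$$

*(b) Suppose Assumption 3 holds. Take $\mathcal F=\mathcal F_{\rm sg}$ and $\delta^2=C\varepsilon/\nu+\log^2(2d)/\sqrt{\nu n_2}$. Then*
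$$\|\hat\beta-\beta_\star\|^2\lesssim\frac{L^3}{\nu}\sqrt{\frac d{n_1}}+\frac{L^2}{\sqrt{\nu n_2}}.$$

*Proof.* The squared error is at most $4$ and $\nu\le1$, so we may assume $\varepsilon\le1/16$. Condition on the source data, on the event of Theorem 2, and put $\eta=16\varepsilon$.

(a) We have $\beta_\star=\Gamma a$ for some $a$ with $\|a\|\le1/\nu$, so $\beta_\star\in\mathcal A$. Since $\nu\delta=4\eta$ and $\eta\ge n_1^{-1/2}$, Theorem 3 gives $\log|T|\lesssim M^2rL^2$.

(b) Assumption 3 gives $\beta_\star\in\mathcal A$. Theorem 4 applies at scale $\sqrt\nu\,\delta$ and gives
$$\log|T|\lesssim\frac{\log^4(2d)}{\nu\delta^2}\le\log^2(2d)\sqrt{n_2/\nu}.$$

In both cases, maximality implies that $T$ has a point within $\delta$ of $\beta_\star$. Theorem 5 completes the proof. ∎

## B Proofs for Section 2

*Proof of Proposition 1.* Rotations preserve the norms of both flattenings. For independent coordinates, $\kappa=\sum_k\kappa_ke_k^{\otimes4}$ with $|\kappa_k|\le C$, and both norms equal $\max_k|\kappa_k|$.

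Now assume the Poincaré inequality. Isotropy forces $C_P\ge1$. For symmetric $D$,
$$\langle\kappa(D),D\rangle=\operatorname{Var}(x^\top Dx)-2\|D\|_F^2,\qquad\operatorname{Var}(x^\top Dx)\le4C_P\|D\|_F^2 .$$
The map $\kappa$ is self-adjoint and vanishes on antisymmetric matrices. Hence the square flattening has norm at most $4C_P$.

For the other flattening, it suffices to bound $\langle\kappa,a\otimes S\rangle$ for a unit vector $a$ and a symmetric 3-tensor $S$ of unit Frobenius norm. Let $S_j$ be the slices of $S$, and put
$$f(x)=\sum_{j,k,l}S_{jkl}(x_jx_kx_l-3x_j\delta_{kl}).$$
Then $\langle\kappa,a\otimes S\rangle=\operatorname{Cov}(a^\top x,f(x))$ and $\partial_jf=3(x^\top S_jx-\operatorname{tr}S_j)$. Therefore
$$\langle\kappa,a\otimes S\rangle^2\le\operatorname{Var}f\le9C_P\sum_j\operatorname{Var}(x^\top S_jx)\le36C_P^2.\qquad∎$$

## C Proofs for Section 3.1

*Proof of Theorem 2.* Write $n=n_1$. The condition $\varepsilon\le1$ means that $n\ge C_1^2L^6d$.

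**Feasibility.** For $\mathcal F_{\rm reg}$, put $z=x$. For $\mathcal F_{\rm sg}$, let $z$ be the Gaussian vector coupled to $x$ by Fact 1. In both cases $z$ is isotropic and $K$-sub-Gaussian, and the map
$$\Psi_0(D)=\mathbb E[(x^\top Dx)(zz^\top-I)]$$
belongs to $\mathcal F$.

Extend the sample to i.i.d. pairs $(x_i,z_i)$ and consider the weights
$$w_i(a)=\min\{(a^\top z_i)^2,\tau\}-1.$$
With $\Psi=\Psi_0$, both expressions inside the absolute values in (4) would have mean zero without the truncation. By Cauchy–Schwarz, truncation changes their means by at most $Ce^{-c\tau}\le1/n$.

The summands have sub-exponential norm at most $C\tau$. Apply Bernstein's inequality and a union bound over $a,b\in\mathcal N$. With probability at least $1-\gamma/6$, both expressions are at most $C\tau\sqrt{(d+L)/n}$ in absolute value. The second is a quadratic form in $b$, so its bound extends to all unit $b$ at the cost of a factor $2$. Thus (4) is feasible, even with $\varepsilon/2$ in place of $\varepsilon$.

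**Containment.** From now on, $\Psi$ and $w_i(a)$ denote the choices made by the algorithm. Let $x_{(1)},\dots,x_{(n)}$ be the sorted covariates, and let $\pi(i)$ be the original index of $x_{(i)}$. The covariates are i.i.d. and independent of the noise. Hence $\pi$ is uniform and independent of the sorted list and of $(\xi_1,\dots,\xi_n)$.

Put $s^2=n^{-1}\sum_j\xi_j^2$ and $q=n^{-1}\sum_j\xi_j\beta_j$. With probability at least $1-\gamma/6$,
$$\max_{i,j}\big(|x_{(i)}^\top\beta_j|+|\xi_j|\big)\le C\sqrt L,\qquad s^2\le2,\qquad\max_i|x_{(i)}^\top q|\le\frac{CL}{\sqrt n}.\tag{5}$$
The first bound is a union bound, and the second is Bernstein's inequality. For the third, condition on the covariates. Then $x_{(i)}^\top q$ is sub-Gaussian with variance proxy at most $n^{-1}\max_j(x_{(i)}^\top\beta_j)^2$.

Feasibility and (5) depend only on the sorted list and the noise. Condition on these, and suppose both events hold. The statistic in step 2 is
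$$F_a(\pi)=\frac1n\sum_iw_i(a)\big(x_{(i)}^\top\beta_{\pi(i)}+\xi_{\pi(i)}\big)^2,$$
and its mean is
$$\mathbb E_\pi F_a=\frac1n\sum_iw_i(a)\big(x_{(i)}^\top\Gamma x_{(i)}+2x_{(i)}^\top q+s^2\big).$$
Apply (4) to the eigenvectors of $\Gamma$, and use $\operatorname{tr}\Gamma\le1$ and (5). This gives
$$|\mathbb E_\pi F_a-a^\top\Psi(\Gamma)a|\le3\varepsilon+C\tau L/\sqrt n .$$
A transposition changes $F_a$ by at most $C\tau L/n$. By Fact 4 and a union bound, with probability at least $1-\gamma/6$,
$$\max_{a\in\mathcal N}|F_a-\mathbb E_\pi F_a|\le C\tau L\sqrt{(d+L)/n}.$$
For large $C_1$ the total error is at most $4\varepsilon$, so $\Gamma\in\mathcal C$.

**Ambiguity.** For $\Gamma',\Gamma''\in\mathcal C$, the quadratic form of the symmetric matrix $\Psi(\Gamma'-\Gamma'')$ is at most $8\varepsilon$ in absolute value on $\mathcal N$. Its spectral norm is therefore at most $16\varepsilon$. ∎

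## D Proofs for Section 3.2

### D.1 Regular Designs

*Proof of Theorem 3.* Discard the members of $\mathcal C$ whose rank exceeds $r$. Let $Z$ be a $d\times d$ matrix with independent standard Gaussian entries. Let $A_i$ be the $d\times d^2$ matrix $(\kappa_{ijkl})_{j,(k,l)}$.

Both $\kappa(Z)$ and $\sum_iG_iA_i$ are Gaussian matrix series. In each case, the variance matrices in Fact 5 are Gram matrices of flattenings of $\kappa$. Hence
$$\mathbb E\|\kappa(Z)\|\lesssim M\sqrt{\log(2d)},\qquad\mathbb E\Big\|\sum_iG_iA_i\Big\|\lesssim M\sqrt{\log(2d)}.\tag{6}$$
Put $J=\exp(CM^2r\log(2d))$.

**Step 1: partitioning the matrices.** Suppose $\mathcal C'\subset\mathcal C$ has Frobenius diameter at most $s$, and fix $\Gamma_0\in\mathcal C'$. Each difference $\Gamma'-\Gamma_0$ has nuclear norm at most $\sqrt{2r}\,s$. By (6),
$$\mathbb E\sup_{\Gamma'\in\mathcal C'}\langle Z,\kappa(\Gamma'-\Gamma_0)\rangle\le\sqrt{2r}\,s\,\mathbb E\|\kappa(Z)\|\lesssim sM\sqrt{r\log(2d)}.$$
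By Fact 2, we can split $\mathcal C'$ into at most $J$ pieces whose images under $\kappa$ have Frobenius diameter at most $s/2$. If $D$ is a difference of two members of one piece, then
$$2\|D\|_F^2=\langle\Psi(D),D\rangle-\langle\kappa(D),D\rangle\le(\eta\sqrt{2r}+s/2)\|D\|_F.$$
So each piece has diameter at most $s/4+\eta\sqrt{r/2}$.

Start from $s=2$ and repeat this $k=\lceil\log_4(2/\eta)\rceil$ times. We obtain at most $J^k$ pieces, each of diameter at most
$$2\cdot4^{-k}+\tfrac43\eta\sqrt{r/2}\le2\eta\sqrt r.$$

**Step 2: covering the vectors.** Fix one of these pieces and a member $\Gamma_0$. For $\Gamma'=\Gamma_0+D$ in the piece and $a\in\mathbb B$, write
$$\Gamma'a=\Gamma_0a+\tfrac12\Psi(D)a-\tfrac12\kappa(D)a.$$
The first term lies in the unit ball of a fixed subspace of dimension at most $r$. That ball is covered by $(3/\eta)^r$ balls of radius $\eta$. The second term has norm at most $\eta/2$. For the third, (6) gives
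$$\mathbb E\sup_{D,a}\langle G,\kappa(D)a\rangle\le2\eta\sqrt r\;\mathbb E\Big\|\sum_iG_iA_i\Big\|\lesssim\eta M\sqrt{r\log(2d)}.$$
By Fact 2, the possible values of the third term are covered by $J$ balls of radius $\eta/2$.

Thus $\mathcal R(\mathcal C)$ is covered by $J^{k+1}(3/\eta)^r$ balls of radius $2\eta$. Each such ball contains at most one point of a $4\eta$-separated set. ∎

### D.2 General Sub-Gaussian Designs

*Proof of Theorem 4.* Let $v_1,\dots,v_N\in\mathcal E(\mathcal C)$ be $\delta$-separated, with $N\ge2$. Choose $\Gamma_j\in\mathcal C$ with $v_jv_j^\top\preceq\Gamma_j$. Then $\langle v_j,G\rangle\le\|\Gamma_j^{1/2}G\|$. Fact 2 and Lemma 1 below, with $\ell=\lceil\log N\rceil$, give
$$\delta\sqrt{\log N}\lesssim\sqrt{\eta\log N}+\log^2(2d).$$
For $\delta>C\sqrt\eta$, the first term on the right can be absorbed into the left side. ∎

**Lemma 1.** *Let $\Psi\in\mathcal F_{\rm sg}$ and let $\ell\ge1$ be an integer. If $\mathcal S$ is a nonempty $(\Psi,\eta)$-ambiguous set with $|\mathcal S|\le e^\ell$, then*
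$$W:=\mathbb E\max_{\Gamma'\in\mathcal S}\|\Gamma'^{1/2}G\|\lesssim\sqrt{\eta\ell}+\log^2(2d).$$

*Proof.* Let $(\tilde x,g)$ be a pair as in (3) that defines $\Psi$.

**Step 1: reduction to finitely many vectors.** For each $\Gamma'\in\mathcal S$, let $V$ be the span of its top $\min\{\ell,d\}$ eigenvectors. Take a $1/2$-net of the unit sphere of $V$ with at most $5^\ell$ points. Let $U$ be the set of all vectors $\Gamma'^{1/2}u$, where $\Gamma'\in\mathcal S$ and $u$ lies in the corresponding net. Then $\log|U|\le3\ell$. For each $v\in U$, fix $\Gamma_v\in\mathcal S$ with $vv^\top\preceq\Gamma_v$.

Put $\omega=\mathbb E\max_{v\in U}\langle v,G\rangle\ge0$. For each $\Gamma'\in\mathcal S$,
$$\|\Gamma'^{1/2}G\|\le2\max_{v\in U}\langle v,G\rangle+\|P_{V^\perp}\Gamma'^{1/2}G\|,$$
where $P_{V^\perp}$ is the orthogonal projection. Since $\operatorname{tr}\Gamma'\le1$, the last term has mean at most $1$ and is $\ell^{-1/2}$-Lipschitz in $G$. By Gaussian concentration, its expected maximum over $\mathcal S$ is at most $1+\sqrt2$. Hence
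$$W\le2\omega+3.\tag{7}$$

**Step 2: a nonnegative function.** Let $v(G)$ be the almost surely unique maximizer of $\langle v,G\rangle$ over $U$, and let $\Gamma(G)=\Gamma_{v(G)}$. Let $g'$ be a standard Gaussian vector independent of $(\tilde x,g)$. For $\rho\in[-1,1]$, put $G_\rho=\rho g+\sqrt{1-\rho^2}\,g'$ and
$$\phi(\rho)=\mathbb E[\tilde x^\top\Gamma(G_\rho)\tilde x],\qquad\psi(\rho)=\mathbb E\langle\tilde x,v(G_\rho)\rangle,\qquad h=\phi-\psi^2.$$
Since $vv^\top\preceq\Gamma_v$, Jensen's inequality gives $h\ge0$. At $\rho=0$, independence gives $h(0)\le\mathbb E\operatorname{tr}\Gamma(G)\le1$.

The function $|u|_{\mathcal S}=\max_{\Gamma'\in\mathcal S}\|\Gamma'^{1/2}u\|$ is a $1$-Lipschitz seminorm. By (3), the conditional Jensen inequality and the Gaussian Poincaré inequality,
$$h(\rho)\le\mathbb E|\tilde x|_{\mathcal S}^2\le\lambda^{-2}\mathbb E|g|_{\mathcal S}^2\le\lambda^{-2}(W^2+1).\tag{8}$$

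**Step 3: its power series.** Let $\Pi_k$ be the projection onto Hermite polynomials of degree $k$. For square-integrable functions $f_1,f_2$ with values in a Euclidean space, Mehler's formula reads
$$\mathbb E\langle f_1(g),f_2(G_\rho)\rangle=\sum_{k\ge0}\rho^k\langle\Pi_kf_1,\Pi_kf_2\rangle_{L^2}.$$
By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\|f_1\|_{L^2}\|f_2\|_{L^2}$.

Apply this to the pairs $(\mathbb E[\tilde x\tilde x^\top\mid g],\Gamma(\cdot))$ and $(\mathbb E[\tilde x\mid g],v(\cdot))$. We have $\|\Gamma(\cdot)\|_F\le1$, $\|v(\cdot)\|\le1$, and $\mathbb E\|\tilde x\|^4\le\lambda^{-4}\mathbb E\|g\|^4\le3d^2\lambda^{-4}$. Writing $\phi_k,\psi_k,h_k$ for the coefficients of $\rho^k$, we obtain
$$\sum_k|\phi_k|\le\sqrt3\,d/\lambda^2,\qquad\sum_k|\psi_k|\le\sqrt d,\qquad\sum_k|h_k|\le3d/\lambda^2.\tag{9}$$

Condition (3) gives $\mathbb E\tilde x=0$ and $\mathbb E\tilde xg^\top=\lambda I$. Therefore
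$$\psi_0=0,\qquad\psi_1=\big\langle\mathbb E\tilde xg^\top,\ \mathbb Ev(G)G^\top\big\rangle=\lambda\omega,\qquad h_2=\phi_2-\lambda^2\omega^2.$$
Lemma 2 below, together with (7), (8) and (9), now yields
$$\lambda^2\omega^2\le\phi_2+C\log^2(2d)\,(\omega+1).\tag{10}$$

**Step 4: bounding $\phi_2$.** The functions $(G_a^2-1)/\sqrt2$ and $G_aG_b$ for $a<b$ form an orthonormal basis of the range of $\Pi_2$. Hence
$$\phi_2=\tfrac12\mathbb E\big\langle\Psi(\Gamma(G)),GG^\top-I\big\rangle .$$
Fix $\Gamma_0\in\mathcal S$ and let $Y=\mathbb E[GG^\top-I\mid v(G)]$. The matrix $\Gamma(G)$ is a function of $v(G)$, and $\mathbb EY=0$. So
$$\phi_2=\tfrac12\mathbb E\big\langle\Psi(\Gamma(G)-\Gamma_0),Y\big\rangle\le\tfrac\eta2\,\mathbb E\|Y\|_*.$$

Up to a null set, each event $\{v(G)=v\}$ says that $G$ lies in a convex cone. Consider one such cone, with probability $p>0$. Let $m$ and $\Sigma$ be the conditional mean and covariance of $G$ on it. Fact 3 gives $\Sigma\preceq I$. On this cone $Y=mm^\top-(I-\Sigma)$, and thus
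$$\|Y\|_*\le\|m\|^2+\operatorname{tr}(I-\Sigma)=2\|m\|^2-\operatorname{tr}Y.$$
Jensen's inequality gives $e^{\|m\|^2}\le p^{-1}\mathbb Ee^{\langle m,G\rangle}=p^{-1}e^{\|m\|^2/2}$, so $\|m\|^2\le2\log(1/p)$.

Average over the cones, using $\mathbb E\operatorname{tr}Y=0$. This gives
$$\mathbb E\|Y\|_*\le4\sum p\log(1/p)\le4\log|U|\le12\ell.$$
Hence $\phi_2\le6\eta\ell$. Solving the quadratic inequality (10) gives $\omega\lesssim\sqrt{\eta\ell}+\log^2(2d)$, and (7) finishes the proof. ∎

**Lemma 2.** *Let $A,H\ge1$ and $h(\rho)=\sum_kh_k\rho^k$. Suppose that $\sum_k|h_k|\le A$, that $0\le h\le H$ on $[-1,1]$, and that $h(0)\le1$. Then $h_2\ge-C\log^2(2A)\sqrt H$ for a universal constant $C$.*

*Proof.* Put $m=\lceil\log_2A\rceil+2$ and $q(\rho)=1+\sum_{k\le m}h_k\rho^k$. On $[-1/2,1/2]$, the omitted terms sum to at most $A2^{-m}\le1$ in absolute value. So $0\le q\le3H$ on that interval, and $q(0)\le2$.

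Four applications of Fact 6 with $a=1/16$ give $|q^{(4)}|\le3(16m)^4H$ on $[-1/4,1/4]$. By Taylor's theorem, for $0<s\le1/4$,
$$0\le\frac{q(s)+q(-s)}2\le2+h_2s^2+Cm^4Hs^4.$$
Taking $s=1/(4mH^{1/4})$ gives $h_2\ge-Cm^2\sqrt H$. ∎

## E Proofs for Section 4

*Proof of Theorem 5.* Put $u=(\log|T|+L)/n_2$. We may assume $u\le1$. For $\beta\in T$ let $\Delta=\beta-\beta_\star$. The average squared loss of $\beta$, minus that of $\beta_\star$, is
$$R(\beta)=\frac1{n_2}\sum_i\big[(x_i^\top\Delta)^2-2\xi_ix_i^\top\Delta\big].$$
The summands have mean $\|\Delta\|^2$. Their sub-exponential norm is at most $C\|\Delta\|$, because $\|\Delta\|\le2$. By Bernstein's inequality and a union bound, with probability at least $1-\gamma/2$, every $\beta\in T$ satisfies
$$\big|R(\beta)-\|\Delta\|^2\big|\le C\|\Delta\|\sqrt u\le\tfrac12\|\Delta\|^2+Cu.$$
Let $\beta_0\in T$ be within $\delta$ of $\beta_\star$. Then $R(\hat\beta)\le R(\beta_0)$ gives $\|\hat\beta-\beta_\star\|^2\le3\delta^2+Cu$. ∎

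*Proof of Theorem 6.* We first show that, with probability at least $1-\gamma/2$, some $\beta_0\in\mathcal P$ is within $\varepsilon/\nu$ of $\beta_\star$. If $\varepsilon>1$, take $\beta_0=0$.

Otherwise, let $\hat Q=n_1^{-1}\sum_iy_i^2(x_ix_i^\top-I)$, computed on the source data. Its eigenvectors are $u_1,\dots,u_d$. By (2), its mean is $Q=2\Gamma+\kappa(\Gamma)$. Independence of the coordinates makes $\kappa(\Gamma)$ diagonal, with $\|\kappa(\Gamma)\|_F\le CF$.

With probability at least $1-\gamma/4$, every $y_i^2$ is at most $\tau$. Replacing $y_i^2$ by $\min\{y_i^2,\tau\}$ changes the mean of $a^\top\hat Qa$ by at most $1/n_1$ for unit $a$. It also gives the summands sub-exponential norm at most $C\tau$. Bernstein's inequality and a union bound over $\mathcal N$ therefore give $\|\hat Q-Q\|\le\varepsilon$ with probability at least $1-\gamma/2$.

Let $S$ be obtained by soft-thresholding the eigenvalues of $\hat Q$ at $\varepsilon$. Then $\|S-Q\|\le2\varepsilon$, and Weyl's inequality gives $\|S\|_F\le\|Q\|_F\le CF$. Write $\beta_\star=\Gamma a$ with $\|a\|\le1/\nu$, and put
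$$\beta_0=\tfrac12\big(Sa-\kappa(\Gamma)a\big).$$
Then $\|\beta_0-\beta_\star\|=\tfrac12\|(S-Q)a\|\le\varepsilon/\nu$. By Cauchy–Schwarz, $Sa$ has $\ell_1$ norm at most $CF/\nu$ in the basis $(u_k)$. The same bound holds for $\kappa(\Gamma)a$ in the basis $(e_k)$. Hence $\beta_0\in\mathcal P$.

Now let $z$ be the target average, which has mean $\beta_\star$. Condition on the source data. By Bernstein's inequality, with probability at least $1-\gamma/2$, we have $|\langle z-\beta_\star,v\rangle|\le CL/\sqrt{n_2}$ for all $2d$ vectors $v\in\{u_k,e_k\}$. The inequality $\|\hat\beta-z\|\le\|\beta_0-z\|$ then gives
$$\|\hat\beta-\beta_\star\|^2\le\|\beta_0-\beta_\star\|^2+2\langle z-\beta_\star,\hat\beta-\beta_0\rangle\le\frac{\varepsilon^2}{\nu^2}+\frac{CLF}{\nu\sqrt{n_2}}.\qquad∎$$

## F Proofs for Section 5

*Proof of Theorem 7.* In each part we average over instances that all satisfy the stated assumption. The bound then holds for at least one of them. Let $s_1,\dots,s_{n_1}$ be independent uniform signs.

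**(i)** Choose a uniform $r$-subset $S$ of the coordinates, and then a uniform $j\in S$. Put $\beta_\star=e_j$ and $\beta_i=s_ie_{j(i)}$, where $j(i)$ cycles through $S$. The nonzero eigenvalues of $\Gamma$ are at least $\lfloor n_1/r\rfloor/n_1\ge1/(2r)$.

Given $S$, $j$ and the covariates, the variables $x_i^\top\beta_i$ are independent uniform signs. So the source data are independent of $j$, which is uniform on $\{1,\dots,d\}$. Consequently $\mathbb E\|P_{\hat V}e_j\|^2\le k/d$.

**(ii)** Split $\mathbb R^d=\mathbb R^r\oplus\mathbb R^{d-r}$, and let $g_1,g_2$ be standard Gaussian vectors in the two summands. Let $x$ equal $(\sqrt2g_1,0)$ or $(0,\sqrt2g_2)$, each with probability $1/2$. This design is isotropic and satisfies $\mathbb Ee^{v^\top x}\le e^{\|v\|^2}$.

Fix $\alpha_1,\dots,\alpha_{n_1}\in\{\pm r^{-1/2}\}^r$ with $n_1^{-1}\sum_i\alpha_i\alpha_i^\top\succeq I/(2r)$. A random choice has this property with positive probability, since $n_1\ge r/c$ (Vershynin, 2018, Theorem 4.6.1). For $\theta\in(0,1)$ and a unit vector $u$ in the second summand, put
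$$B_u=\big(\sqrt{1-\theta^2}\,e_1+\theta u,\ e_2,\dots,e_r\big),\qquad\beta_i=s_iB_u\alpha_i,\qquad\beta_\star=B_ue_1.$$
These instances satisfy Assumption 2. Let $P_u$ be the law of all the data, averaged over the signs. Define $P_0$ by the same formulas with $u=0$.

If a source covariate lies in the first summand, the conditional law of its response does not depend on $u$. If it lies in the second, that law is
$$\tfrac12N(m,1)+\tfrac12N(-m,1),\qquad m^2=2\theta^2(u^\top g_2)^2/r,$$
whereas under $P_0$ it is $N(0,1)$. The $\chi^2$-divergence of this mixture from $N(0,1)$ is $\cosh(m^2)-1$. So the KL divergence is at most $\log\cosh(m^2)\le m^4/2$.

Each source sample therefore contributes at most $3\theta^4/r^2$, and each target sample contributes $\theta^2/2$. Hence
$$\mathrm{KL}(P_u\|P_0)\le\frac{3n_1\theta^4}{r^2}+\frac{n_2\theta^2}2.$$

Take $\theta^2=c'\min\{1,\sqrt{dr^2/n_1}\}$ for a small universal $c'$. Since $n_2\le d$, the divergence is at most $4c'd$. Let $u$ range over a $1/2$-separated subset of the sphere whose log-cardinality is at least a universal multiple of $d$. The corresponding targets are $\theta/2$-separated. Since $d\ge1/c$ is large, Fact 7 gives $\|\hat\beta-\beta_\star\|\ge\theta/4$ with probability at least $1/2$.

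**(iii)** Put $k=\lceil C'\sqrt{rn_2}\rceil$ for a large universal $C'$. If $c$ is small, then $r\le k\le d$. Let the $\beta_i$ cycle through $e_1,\dots,e_k$. Then $\Gamma\succeq P/(2k)$, where $P$ projects onto their span. So every $\beta_\star$ in this span with $\|\beta_\star\|^2=r/k$ satisfies Assumption 3.

The law of the source data does not depend on $\beta_\star$. The KL divergence of the target sample from the case $\beta_\star=0$ is $n_2r/(2k)\le k/(2C'^2)$. Apply Fact 7 to a $\tfrac12\sqrt{r/k}$-separated set of such targets whose log-cardinality is at least a universal multiple of $k$. With probability at least $1/2$, the squared error is at least $r/(16k)\ge c\sqrt{r/n_2}$. ∎

## G Auxiliary Results

The following results are quoted. All constants in this section are universal.

**Fact 1** (van Handel, 2025, Corollary 1.2). There is a constant $c_0$ with the following property. Let $X$ be a centered random vector with $\mathbb P(|v^\top X|>s)\le2e^{-s^2/2}$ for all unit $v$ and all $s\ge0$. Then $X$ can be coupled with a standard Gaussian vector $g$ so that $X=c_0\mathbb E[g\mid X]$. We apply this to $X=x/K$.

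**Fact 2** (Sudakov; see Vershynin, 2018, Section 7.4). Every bounded nonempty subset $A$ of a Euclidean space satisfies
$$\delta\sqrt{\log\operatorname{Pack}(A,\delta)}\le C\,\mathbb E\sup_{v\in A}\langle G,v\rangle.$$
A maximal $\delta$-separated set is a $\delta$-cover, so this also bounds covering numbers.

**Fact 3** (Brascamp and Lieb, 1976). A standard Gaussian vector conditioned on a convex set of positive measure has covariance $\preceq I$.

**Fact 4** (Maurey, 1979). Let $\pi$ be a uniform permutation of $n$ elements. If $F(\pi)$ changes by at most $b$ under every transposition, then
$$\mathbb P(|F-\mathbb EF|\ge s)\le2\exp\big(-cs^2/(nb^2)\big).$$

**Fact 5** (Tropp, 2015, Theorem 4.1.1). For fixed $d_1\times d_2$ matrices $A_i$,
$$\mathbb E\Big\|\sum_iG_iA_i\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}.$$

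**Fact 6** (Bernstein's inequality for polynomials). A real polynomial $q$ of degree at most $m$ satisfies $|q'(\rho)|\le(m/a)\max_{[\rho-a,\rho+a]}|q|$ for all $\rho$ and all $a>0$.

**Fact 7** (Fano's inequality). Suppose $\mathrm{KL}(P_j\|P_0)\le I_0$ for $j=1,\dots,N$. Then every test of a uniformly chosen index $j$ errs with probability at least $1-(I_0+\log2)/\log N$.
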